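# Reproducibility Limits of Bias Detection via Maximum Subgroup Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit based on the Maximum Subgroup Discrepancy (MSD) names a subgroup on which two distributions differ. With $d$ binary protected attributes, $O(d/\varepsilon^2)$ samples suffice to name a subgroup whose discrepancy is within $\varepsilon$ of the maximum. We ask whether a second audit, run on fresh data, can be made to point to the same people.

Let $d$ be large and $\varepsilon$ below a small constant. For every auditor that uses $N$ samples, we construct distributions on which two audits name $\varepsilon$-optimal subgroups sharing even 1% of their members with probability at most $2\exp(-\Omega(\min\{d,\,d^2/(N\varepsilon^2)\}))$. This holds even if the audits share a random seed, and the bound is exponentially small at the linear sample size. Without a shared seed, and for $1/\varepsilon$ at most polynomial in $d$, the worst-case probability is also $O(\varepsilon^2/d^2)$, however large $N$ is.

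Both bounds are nearly attained by computationally unrestricted auditors. With a shared seed, the exponent is tight up to constants. The ceiling $\varepsilon^2/d^2$ is reached up to one logarithmic factor with quasi-polynomially many samples.

## 1 Introduction

A finding of bias that is to be acted upon, or contested, has to say who is affected, and the party that contests it may repeat the audit on new data. The Maximum Subgroup Discrepancy of Němeček, Kozdoba, Kryvoviaz, Pevný and Mareček [1] suits the first requirement well. Its sample complexity is linear in the number of protected attributes, and its computation returns a readable description of the most affected subgroup.

The guarantee in [1] controls the discrepancy of the reported subgroup. It says nothing about the identity of that subgroup. In three of the five state comparisons in the appendix of [1], the reported subgroup changes from one random subsample to another. The variants there describe largely the same people, so one might hope that some auditor can always guarantee substantial overlap, perhaps at the same sample size.

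In this paper, we **(i)** show that any constant probability of any constant overlap requires $\Omega(d^2/\varepsilon^2)$ samples in the worst case, even with shared randomness. We **(ii)** show that without shared randomness, no sample size raises this probability above $O(\varepsilon^2/d^2)$. We then **(iii)** give auditors showing that both limits are essentially tight. Table 1 collects the bounds and their conditions.

The bias in our examples is flagrant. Every near-optimal subgroup is, say, a hundred times more frequent under one distribution than under the other. Two audits can thus both be right and still name almost disjoint sets of people.

**Table 1.** Best worst-case probability that two audits agree on an $\varepsilon$-optimal subgroup. The limits assume large $d$ and small $\varepsilon$, and the limit $O(\varepsilon^2/d^2)$ also assumes $\varepsilon\ge d^{-O(1)}$.

| Setting | Limit (even for 1% overlap) | Attained (identical subgroups) |
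|---|---|---|
| Shared seed, $N\ge d/\varepsilon^2$ | $2e^{-\Omega(d^2/(N\varepsilon^2))}$ | $\frac1{11}e^{-8d^2/(N\varepsilon^2)}$ |
| No shared seed, $N\ge d/\varepsilon^2$ | $2e^{-\Omega(d^2/(N\varepsilon^2))}$ | $\Omega(\varepsilon^2/d^3)\,e^{-24d^2/(N\varepsilon^2)}$ |
| No shared seed, unlimited $N$ | $O(\varepsilon^2/d^2)$ | $\Omega\big(\varepsilon^2/(d^2\log(d/\varepsilon))\big)$ |

### 1.1 Problem description

Let $\mu,\nu$ be distributions on $\{0,1\}^d$. A *subgroup* is one of the $3^d$ consistent conjunctions of literals, and
$$\mathrm{MSD}(\mu,\nu)=\max_S|\mu(S)-\nu(S)|.$$
A subgroup is *$\varepsilon$-optimal* if $|\mu(S)-\nu(S)|\ge \mathrm{MSD}(\mu,\nu)-\varepsilon$. Writing $p=(\mu+\nu)/2$, we say that $S$ and $S'$ *$\gamma$-overlap* if
$$p(S\cap S')\ge\gamma\min\{p(S),p(S')\}.$$

An *auditor* is a randomized map from $N$ samples of $\mu$ and $N$ samples of $\nu$ to a subgroup. Its computation is unrestricted. Two audits are two runs on independent samples, with independent internal randomness unless a *shared seed* is mentioned.

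The *overlap probability* is the probability that both reports are $\varepsilon$-optimal and that they $\gamma$-overlap. Let $R_\gamma(d,\varepsilon,N)$ be the supremum over auditors of its infimum over $(\mu,\nu)$. Define $R_=(d,\varepsilon,N)$ likewise, with the two reports required to be identical. Clearly $R_=\le R_\gamma$. Logarithms are natural.

Section 2 discusses earlier work. Section 3 proves the lower bounds, Section 4 constructs the auditors, and Section 5 concludes.

## 2 Background and Related work

### 2.1 Subgroup Fairness

Auditing over exponentially many subgroups goes back to Kearns et al. [2]. Their statistical parity measure is proportional to the subgroup discrepancy between accepted and rejected individuals [3], so the two have the same maximizers. These works concern finding a violated subgroup. Our question is whether it can be found twice.

### 2.2 Replicability

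Exact agreement with a shared seed is the *replicability* of Impagliazzo et al. [4]. Finite classes can be learned replicably with a number of samples quadratic in the logarithm of their size [5]. Hopkins et al. [6] proved a quadratic lower bound for replicable mean estimation by isoperimetry. Chen et al. [7] determined, up to polylogarithmic factors, the trade-off between samples and list size for estimating coin biases.

These lower bounds count two outputs as different however close they are, and this matters. When the output may be an arbitrary classifier, approximate agreement is possible with a shared seed and a sample size linear in the VC dimension [8]. We show that this saving disappears when the output must be a subgroup.

### 2.3 Global Stability

Exact agreement without a shared seed is *global stability*, which is essentially equivalent to *list replicability* [9, 10]. Topological arguments bound it by the order of the inverse VC dimension [9, 11], which is $O(1/d)$ for conjunctions. The general agnostic learners of [12, 13] guarantee probabilities exponentially small in $d$, or smaller.

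The closest work to our ceiling is that of Zhang [14], who bounds the realizable list replicability number of a sign matrix by the product of the logarithms of its dimensions. Our task has no realizability promise. Our lower bound holds for the specific class of conjunctions, includes the dependence on $\varepsilon$, and rules out approximate agreement.

### 2.4 Borrowed techniques

The clustering of approximate codewords is a known property of expander codes [15, 16]. Using some attributes to select records and others to carry data follows Liberty et al. [17]. The Brunn–Minkowski step follows Vander Woude et al. [18], and Lemma 3.5 is a form of the local Borsuk–Ulam theorem of [11]. Spheres of inputs whose dimension exceeds the VC dimension appear in [19].

Section 4.1 combines the exponential mechanism [20], correlated sampling as in [5], and Newman's seed reduction [21]. Section 4.2 iterates a regularized maximum-entropy fit [22] and rounds with exponential shifts [23].

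## 3 Limits on Reproducibility

**Theorem 3.1.** *For all $\gamma\in(0,1)$ and $A>0$ there is $c>0$ such that the following holds for $d\ge1/c$, $0<\varepsilon\le c$ and $N\ge1$.*

*(a) For every auditor, even with a shared seed, some pair $(\mu,\nu)$ has overlap probability at most*
$$2\exp\Big(-c\min\Big\{d,\frac{d^2}{N\varepsilon^2}\Big\}\Big).$$

*(b) If $\varepsilon\ge d^{-A}$, then for every auditor without a shared seed, some pair has overlap probability at most $\varepsilon^2/(cd^2)$.*

*In both cases $\mathrm{MSD}(\mu,\nu)\ge c$, and every $\varepsilon$-optimal $S$ satisfies $\min\{\mu(S),\nu(S)\}\le\gamma\max\{\mu(S),\nu(S)\}$.*

The hard pair depends on the auditor and on $N$. This is unavoidable, since on a fixed pair with a unique maximizer, empirical maximization eventually stabilizes.

We first build pairs whose near-optimal subgroups fall into almost disjoint clusters. We then show, in two ways, that the cluster cannot be reproduced.

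### 3.1 Populations with Separated Subgroups

We use the following standard fact [15; 24, Ch. 8]. There is $\rho\in(0,1/2]$ such that, for all large even $v$, there are $v/2$ subsets of $[v]$, called *checks*, with these properties:

- Each check has $k=16$ elements, and each element lies in 8 checks.
- Every $E\subseteq[v]$ with $|E|\le\rho v$ meets at least $6|E|$ checks.

Counting incidences, at least $4|E|$ checks then contain exactly one element of such an $E$.

For $\tau\in\{0,\pm1\}^v$, let $\Phi(\tau)$ be the average over checks $C$ of $\prod_{i\in C}\tau_i$. The vectors with $\Phi=1$ form a binary linear code of dimension at least $v/2$. Hence there are $v/2$ coordinates on which every sign pattern extends to a codeword. Given a constant integer $r\ge0$, choose among these coordinates disjoint blocks $V_0,\dots,V_r$ of size $n=\lfloor v/(2r+2)\rfloor$. Fix a set of *cells* $\mathcal X\subseteq V_0\times\dots\times V_r$ such that each coordinate lies in at most $|\mathcal X|/n$ cells.

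Fix an even $\ell\ge2$ with $(1-\rho)^\ell<\gamma$ and $2^{1-\ell}<\gamma$. Let $v$ be the largest even integer at most $d/4$, and let $1\le a\le d/(2\ell)$. The attributes are

- $y_{i,b}$ for $i\in[v]$ and $b\in\{\pm1\}$, and
- a table $z$ with $a$ rows of $\ell$ bits each.

The remaining attributes are identically zero. A literal on one of them either has no effect or empties the subgroup, so we ignore them.

For $w\in[-1,1]^a$, let $\Pi_w$ be the law of a table with independent rows, in which row $j$ equals any given string of parity $\chi\in\{\pm1\}$ with probability $2^{-\ell}(1+\chi w_j)$.

A list $I=(i_1,\dots,i_m)$ of coordinates and a vector $w$ generate a record as follows. Draw independent uniform signs $b_1,\dots,b_m$. Set each $y_{i_t,b_t}$ to 1 and all other $y$ to 0. With $b=\prod_t b_t$, draw $z$ from $\Pi_{bw}$ for a record of $\mu$, and from $\Pi_{-bw}$ for a record of $\nu$.

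An array $Y\in[-1,1]^{\mathcal X\times[a]}$ now defines a pair $(\mu_Y,\nu_Y)$ as a mixture:

- With probability $1-\lambda$, the list $I$ concatenates $\ell$ independent uniform checks, and $w=(1,\dots,1)$.
- With probability $\lambda$, the list $I$ is a uniform cell, and $w=Y_{I,\cdot}$.

Finally, put $\beta=\lambda2^{-\ell-r}$ and
$$G_Y(\tau,j)=\frac1{|\mathcal X|}\sum_{I\in\mathcal X}Y_{I,j}\prod_{i\in I}\tau_i,\qquad M_Y=\max_{\tau\in\{0,\pm1\}^v,\ j\in[a]}G_Y(\tau,j).$$

**Lemma 3.2.** *There are $\lambda,c_0>0$, depending only on $\gamma$ and $r$, such that the following holds for $d\ge1/c_0$ and $\varepsilon\le c_0$. One can assign labels $\kappa=(\tau_\kappa,j_\kappa)$ to some of the subgroups, independently of $Y$, so that for every $Y$:*

1. *every $\varepsilon$-optimal subgroup has a label $\kappa$, and $G_Y(\kappa)\ge M_Y-2\varepsilon/\beta$;*
2. *subgroups with different labels do not $\gamma$-overlap;*
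3. *$\mathrm{MSD}(\mu_Y,\nu_Y)\ge c_0$, and every $\varepsilon$-optimal subgroup satisfies the frequency ratio in Theorem 3.1.*

*Proof.* Put $m_0=2^{-(k+1)\ell}$, $\alpha=2(1-\lambda)m_0$ and $\delta=\varepsilon/\alpha$. We take $\lambda$, and then $c_0$, sufficiently small.

*Discrepancies.* A subgroup with a positive literal $y_{i,b}$ has mass at most $\lambda+\ell k/v$ under both distributions. For any other subgroup $S$, let $T_i$ be the set of signs $b$ for which $\bar y_{i,b}$ is not a literal of $S$. Let $\tau_i=\sum_{b\in T_i}b$, and let $Z$ be the condition that $S$ imposes on $z$. Given $(I,w)$, averaging over the signs yields
$$\mu(S)-\nu(S)=\big(\Pi_w(Z)-\Pi_{-w}(Z)\big)\prod_t\frac{\tau_{i_t}}2,\qquad p(S)=\frac{\Pi_w(Z)+\Pi_{-w}(Z)}2\prod_t\frac{|T_{i_t}|}2.\tag{1}$$

Call such an $S$ *regular* if $Z$ fixes all of one row $j$ and nothing else. Then $\Pi_w(Z)-\Pi_{-w}(Z)=2^{1-\ell}\chi w_j$, where $\chi$ is the parity of the fixed string. Therefore
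$$|\mu_Y(S)-\nu_Y(S)|=\big|\alpha\Phi(\tau)^\ell+\beta G_Y(\tau,j)\big|.\tag{2}$$
If $Z$ fixes no complete row, then $\Pi_w(Z)=\Pi_{-w}(Z)$. If it fixes a complete row and something else, both values lie in $[0,2^{-\ell}]$. So for large $d$, every subgroup that is not regular has discrepancy at most $\alpha/2+\lambda$.

The function $G_Y(\cdot,j)$ is multilinear and depends only on the blocks. Hence $M_Y\ge0$ is attained at a codeword, and $\mathrm{MSD}\ge\alpha+\beta M_Y$. Every $\varepsilon$-optimal subgroup is therefore regular. The expression inside the absolute value in (2) is at least $-\beta$, so for such a subgroup it is positive and at least $\alpha+\beta M_Y-\varepsilon$. This gives
$$G_Y(\tau,j)\ge M_Y-\varepsilon/\beta,\qquad|\Phi(\tau)|\ge\Phi(\tau)^\ell\ge1-\delta.\tag{3}$$

*Clusters.* Let $\mathcal W=\{\tau:|\Phi(\tau)|\ge1-\delta\}$. A check is *good* for $\tau\in\mathcal W$ if its product equals $\operatorname{sign}\Phi(\tau)$.  All but a $\delta$ fraction of the checks are good. Let $E$ be the set of coordinates where $\tau,\tau'\in\mathcal W$ differ. We claim that
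$$|E|\le\delta v,\quad\text{or}\quad E\text{ meets at least a }\rho\text{ fraction of the checks}.\tag{4}$$
If the signs of $\Phi$ differ, then $E$ meets every check that is good for both vectors. If $|E|>\rho v$, apply expansion to a subset of size $\lfloor\rho v\rfloor$. In the remaining case, a check containing exactly one element of $E$ cannot be good for both vectors, so $4|E|\le2\delta\cdot v/2$. This proves (4).

A set of at most $2\delta v$ coordinates meets at most a $32\delta<\rho$ fraction of the checks. By (4), being within Hamming distance $\delta v$ is thus an equivalence relation on $\mathcal W$. Choose a representative of each class. Label every regular subgroup with $\tau\in\mathcal W$ by the representative of $\tau$ and the row $j$.

Changing one coordinate of $\tau$ changes $G_Y$ by at most $2/n$. Passing to the representative therefore costs at most $2\delta v/n$, which is at most $\varepsilon/\beta$ once $\lambda\le\alpha/(8r+8)$. Together with (3), this proves item 1.

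*Overlaps.* On a good check, all $|T_i|$ equal 1. By (1), every labelled subgroup satisfies
$$(1-\lambda)(1-\delta)^\ell m_0\le p(S)\le\lambda+(1+2^{k}\delta)^\ell m_0.\tag{5}$$
Now apply (1) to $S\cap S'$, whose sets are $T_i\cap T_i'$. A check that is good for both subgroups contributes the factor $2^{-k}$ if it misses $E$, and 0 if it meets $E$. Any other check contributes at most 1. If the classes differ, (4) gives
$$p(S\cap S')\le\lambda+(1-\rho+2^{k+1}\delta)^\ell m_0.$$
If the rows differ, the table factor in (1) is at most $2^{1-2\ell}$, so
$$p(S\cap S')\le\lambda+2^{1-\ell}(1+2^{k+1}\delta)^\ell m_0.$$
Divide these by the lower bound in (5). As $\lambda,\delta\to0$, the ratios tend to $(1-\rho)^\ell$ and $2^{1-\ell}$, both less than $\gamma$. This proves item 2.

Finally, an $\varepsilon$-optimal subgroup has discrepancy at least $\alpha-\varepsilon$. By (5), its ratio $|\mu(S)-\nu(S)|/(\mu(S)+\nu(S))$ tends to 1 uniformly as $\lambda,\delta\to0$. This proves item 3. ∎

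### 3.2 Sample Complexity

An auditor with few samples cannot tell nearby populations apart. We show that a small neighbourhood must contain populations calling for many different labels.

*Proof of Theorem 3.1(a).* Take $r=0$, $a=1$ and $\mathcal X=V_0$. Put $\eta=8\varepsilon/\beta\le1/4$, and let $Y=\eta\theta$ for $\theta\in[-2,2]^n$. Normalize volume so that $[-1,1]^n$ has volume 1.

By Lemma 3.2, an $\varepsilon$-optimal subgroup at $\theta\in[-1,1]^n$ can have label $\kappa$ only if $\theta$ lies in
$$W_\kappa=\Big\{\theta\in[-1,1]^n:\ \sum_{i\in V_0}\big(|\theta_i|-\theta_i\tau_{\kappa,i}\big)\le n/4\Big\}.$$
For uniform $\theta$, the summands are independent, lie in $[0,2]$ and have mean $1/2$. Hoeffding's inequality gives $\operatorname{vol}(W_\kappa)\le e^{-n/32}$.

Let $\omega$ be the overlap probability averaged over uniform $\theta\in[-1,1]^n$. Fix a seed for which this average is at least $\omega$, and let $\pi_\kappa(\theta)$ be the probability that one audit reports label $\kappa$. By item 2 of the lemma, the overlap probability at $\theta$ is at most
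$$\sum_{\kappa:\,\theta\in W_\kappa}\pi_\kappa(\theta)^2\le\max_{\kappa:\,\theta\in W_\kappa}\pi_\kappa(\theta).$$
Hence there are disjoint Borel sets $U_\kappa\subseteq W_\kappa$, of total volume at least $\omega/2$, with $\pi_\kappa\ge\omega/2$ on $U_\kappa$.

Let $0<h\le1$, $\theta\in U_\kappa$ and $\|\theta'-\theta\|_\infty\le h$. Given the mixture component, the list and the signs, a record depends on $\theta$ at most through one parity of mean $\pm\eta\theta_i$. The $\chi^2$-divergence of one record is thus at most $\eta^2h^2/(1-4\eta^2)\le\frac43\eta^2h^2$. Cauchy–Schwarz over the $2N$ records gives
$$\pi_\kappa(\theta')\ge\pi_\kappa(\theta)^2e^{-3N\eta^2h^2}\ge(\omega/2)^2e^{-3N\eta^2h^2}.$$
By the Brunn–Minkowski inequality,
$$\operatorname{vol}\big(U_\kappa+(-h,h)^n\big)\ge(1+he^{1/32})^n\operatorname{vol}(U_\kappa).$$
Integrating $\sum_\kappa\pi_\kappa\le1$ over $[-1-h,1+h]^n$, we obtain
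$$(\omega/2)^3e^{-3N\eta^2h^2}(1+he^{1/32})^n\le(1+h)^n.$$
Since $(1+he^{1/32})/(1+h)\ge e^{h/128}$, the choice $h=\min\{1,\,n/(768N\eta^2)\}$ yields $\omega\le2e^{-hn/768}$. Some $\theta$ does no better than the average. As $n=\Theta(d)$ and $\eta=\Theta(\varepsilon)$, the claim follows. ∎

### 3.3 A Ceiling at Every Sample Size

We now use all rows of the table. Each row supports $\Theta(d/\varepsilon^2)$ free parameters, and there are $\Theta(d)$ rows.

**Lemma 3.3.** *For $m,a\ge1$ there are $D\ge am/2$ and an odd continuous map $Y:\mathbb S^{D-1}\to[-1,1]^{m\times a}$ such that every $Y(\theta)$ has a column with at least $m/2$ entries equal to $\pm1$.*

*Proof.* Let $P\subseteq\mathbb R^m$ consist of the values at $1,\dots,m$ of polynomials of degree at most $\lfloor m/2\rfloor$. Every nonzero vector of $P$ has at least $m/2$ nonzero entries.

On the unit sphere of $P^a$, consider the maximum over columns of the $\lceil m/2\rceil$-th largest absolute entry. This function is continuous and positive, so it is at least some $t>0$. Let $Y(\theta)$ be $\theta/t$ with its entries clipped to $[-1,1]$. ∎

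Identify each block with $\mathbb Z_n$. For $\mathcal C\subseteq\mathbb Z_n^r$ of size $B$, take the cells
$$\mathcal X=\{(i,i+c_1,\dots,i+c_r):i\in\mathbb Z_n,\ c\in\mathcal C\}.$$
Each block coordinate lies in exactly $B=|\mathcal X|/n$ of them.

**Lemma 3.4.** *If at least half of the entries in some column of $Y$ equal $\pm1$, then $M_Y\ge3^{-r}/(2\sqrt B)$.*

*Proof.* Let $j$ be that column, and let $n_i\le B$ count its $\pm1$ entries in cells starting with $i$. Write
$$G_Y(\tau,j)=\frac1{nB}\sum_{i\in V_0}\tau_iF_i(\tau).$$
Each $F_i$ is multilinear of degree $r$ in the other blocks, with distinct monomials for distinct cells. Under uniform signs, $\|F_i\|_2\ge\sqrt{n_i}\ge n_i/\sqrt B$.

Bonami's inequality $\|F_i\|_4\le3^{r/2}\|F_i\|_2$ [25, Ch. 9] and Hölder's inequality give $\|F_i\|_1\ge3^{-r}\|F_i\|_2$. Choose signs on $V_1,\dots,V_r$ for which $\sum_i|F_i|$ is at least its mean, and set $\tau_i=\operatorname{sign}F_i$ on $V_0$. The claim follows from $\sum_in_i\ge nB/2$. ∎

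**Lemma 3.5.** *Let $\pi_\kappa\ge0$ and $g_\kappa$ be finitely many continuous functions on $\mathbb S^{D-1}$, with $\sum_\kappa\pi_\kappa\le1$ and every $g_\kappa$ odd. At some $\theta$, every $\kappa$ with $g_\kappa(\theta)\ne0$ has $\pi_\kappa(\theta)\le2/D$.*

*Proof.* Put $L=\lfloor(D-1)/2\rfloor$ and $t=1/(L+1)\le2/D$. The vector with coordinates
$$w_\kappa(\theta)=g_\kappa(\theta)\big[(\pi_\kappa(\theta)-t)_++(\pi_\kappa(-\theta)-t)_+\big]$$
is continuous and odd, and has at most $2L$ nonzero entries. Let $V$ be a Vandermonde matrix with $2L$ rows and distinct nodes, so that any $2L$ of its columns are independent. As $2L\le D-1$, the Borsuk–Ulam theorem gives $\theta$ with $Vw(\theta)=0$. Hence $w(\theta)=0$. ∎

*Proof of Theorem 3.1(b).* Take
$$r=\lfloor2A\rfloor+1,\qquad a=\lfloor d/(2\ell)\rfloor,\qquad B=\big\lfloor(\beta/(8\cdot3^r\varepsilon))^2\big\rfloor.$$
For small $c$ we have $1\le B\le d^{2A}\le n^r$. Use the arrays $Y(\theta)$ of Lemma 3.3 with $m=nB$. By Lemma 3.4, $M_{Y(\theta)}\ge4\varepsilon/\beta$. By Lemma 3.2, the label of any $\varepsilon$-optimal subgroup then has $g_\kappa(\theta):=G_{Y(\theta)}(\kappa)>0$.

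The functions $g_\kappa$ are odd and continuous. The probability $\pi_\kappa(\theta)$ of reporting label $\kappa$ is a polynomial in the point masses of the two distributions, so it is continuous too. At the point given by Lemma 3.5, the overlap probability is at most
$$\sum_{\kappa:\,g_\kappa(\theta)>0}\pi_\kappa(\theta)^2\le\frac2D\le\frac4{anB}=O(\varepsilon^2/d^2).\qquad∎$$

A shared seed of $t$ bits increases this bound by a factor of at most $2^t$, since two privately drawn seeds coincide with probability $2^{-t}$. Under the conditions of (b), a constant overlap probability therefore needs $2\log_2(d/\varepsilon)-O(1)$ shared bits.

For exact agreement, the constants can be made explicit.

**Proposition 3.6.** *For $d\ge2$ and every auditor, there is a pair with $\mathrm{MSD}\ge1/4$ on which each subgroup of nonzero discrepancy is reported with probability at most $4/\lfloor d/2\rfloor^2$.*

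*Proof.* Apply Lemma 3.3 with $m=a=\lfloor d/2\rfloor$. A record consists of a uniform $i\in[m]$, encoded one-hot, and bits $z_1,\dots,z_a$ that are independent given $i$. Their means are $(1+Y_{ij})/2$ under $\mu$ and $(1-Y_{ij})/2$ under $\nu$.

For $I\subseteq[m]$, the condition "$i\in I$ and $z_j=1$" is a subgroup with $\mu(S)-\nu(S)=\frac1m\sum_{i\in I}Y_{ij}$. Some column has at least $m/4$ entries all equal to $1$ or all equal to $-1$, so $\mathrm{MSD}\ge1/4$. Apply Lemma 3.5 with subgroups as labels and $g_S=\mu(S)-\nu(S)$. ∎

## 4 Reproducible Estimation

Throughout this section, $0<\varepsilon\le1/2$. Auxiliary symbols are local to each subsection.

### 4.1 Matching the Exponent

**Theorem 4.1.** *With a shared seed, there is an auditor whose two runs report the same $\varepsilon$-optimal subgroup with probability at least $\omega=\frac1{11}e^{-8d^2/(N\varepsilon^2)}$ on every pair. Without a shared seed,*
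$$R_=(d,\varepsilon,N)=\Omega\big(\varepsilon^2d^{-3}e^{-24d^2/(N\varepsilon^2)}\big).$$

*Proof.* Let $f$ range over the at most $e^{2d}$ signed indicators $\pm\mathbf 1_S$. Put $u(f)=\mu(f)-\nu(f)$, let $\hat u$ be its empirical value, and set $b=4d/\varepsilon$. Define distributions $q\propto e^{bu}$ and $\hat q\propto e^{b\hat u}$. At least half of the mass of $q$ lies on functions with $u(f)\ge\max u-\varepsilon/2$.

The seed consists of independent standard exponential variables $E_f$. The auditor reports the subgroup of the $f$ minimizing $E_f/\hat q(f)$. Marking the second run by primes, both runs select $f$ with probability
$$\Big(\sum_{f_1}\max\Big\{\frac{\hat q(f_1)}{\hat q(f)},\frac{\hat q'(f_1)}{\hat q'(f)}\Big\}\Big)^{-1}\ge\tfrac12\min\{\hat q(f),\hat q'(f)\}.$$
With $g=\hat u-u$ and $\Psi=\sum_fq(f)e^{bg(f)}$, this minimum is at least $q(f)e^{b\min\{g(f),g'(f)\}}/(\Psi+\Psi')$.

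Hoeffding's lemma gives $\mathbb E\Psi\le e^{b^2/(4N)}$. Since $g(f)$ is centered with variance at most $1/(2N)$, we have $\mathbb E\min\{g(f),g'(f)\}\ge-1/(2\sqrt N)$. By Jensen's inequality,
$$\mathbb E\min\{\hat q(f),\hat q'(f)\}\ge\tfrac12q(f)e^{-b/(2\sqrt N)-b^2/(4N)}\ge\tfrac12q(f)e^{-1/4-b^2/(2N)}.$$
Summing over $f$ with $u(f)\ge\max u-\varepsilon/2$ proves the first claim.

For the second claim, we may discard samples and assume $N\le\lceil d^2/\varepsilon^2\rceil$. Every $u$ is uniformly within $\varepsilon/8$ of the empirical function $\tilde u$ of some two datasets of $O(d/\varepsilon^2)$ records. The set
$$\mathcal G=\{f:\tilde u(f)\ge\max\tilde u-3\varepsilon/4\}$$
contains every $f$ in the preceding sum, and all of its subgroups are $\varepsilon$-optimal.

There are $\exp(O(d^3/\varepsilon^2))$ triples consisting of two inputs and one such $\mathcal G$. By Hoeffding's inequality and a union bound, some list of $t=O(d^3/(\varepsilon^2\omega^2))$ seeds preserves, for every triple and up to $\omega/2$, the probability that both runs select the same member of $\mathcal G$. An auditor that picks its seed privately from this list achieves agreement probability at least $\omega/(2t)$. ∎

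Reporting a uniformly random subgroup shows that $R_=\ge9^{-d}$. Combined with Theorems 3.1 and 4.1, this determines the exponent at every sample size.

**Corollary 4.2.** *Fix $\gamma\in(0,1)$ and $A>0$. There is $c>0$ such that, for $d\ge1/c$, $d^{-A}\le\varepsilon\le c$ and $N\ge1$, both $R=R_=$ and $R=R_\gamma$ satisfy*
$$\log\frac1{R(d,\varepsilon,N)}=\Theta\Big(\min\Big\{d,\frac{d^2}{N\varepsilon^2}\Big\}+\log d\Big).$$

### 4.2 Reaching the Ceiling

A factor of $d$ separates Theorem 4.1 from Theorem 3.1(b). We reduce it to a logarithm by smoothing the data repeatedly before rounding.

**Theorem 4.3.** *Let $K=(48d/\varepsilon)^2$, and let $J$ be an integer with $4\le J\le\lceil\log K\rceil$. With $N=K^{O(J)}$ samples, a deterministic auditor achieves*
$$R_=(d,\varepsilon,N)=\Omega\Big(\frac{\log K}{J^2K^{1+18/J}}\Big).$$

Taking $J=\lceil\log K\rceil$ gives $\Omega(\varepsilon^2/(d^2\log(d/\varepsilon)))$. For any fixed $\zeta>0$, a constant $J$ gives $\Omega((\varepsilon/d)^{2+\zeta})$ with polynomially many samples.

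*Proof.* Encode $(\mu,\nu)$ as the distribution $p=(\mu/2,\nu/2)$ on a space $\mathcal U$ made of two copies of the cube. Let $\mathcal F$ consist of the signed indicators of subgroups of either copy, and put $\|\sigma\|=\max_{f\in\mathcal F}\sigma(f)$. Both $\log|\mathcal U|$ and $\log|\mathcal F|$ are at most $3d$. Set
$$\eta=\varepsilon/16,\qquad a=24d/\eta,\qquad b=Ja,$$
so that $ab=64JK$.

*Smoothing.* Let $H$ denote entropy. For any distribution $p$ on $\mathcal U$, let $Tp$ be the distribution $r$ minimizing
$$-\frac{H(r)}a+\frac1b\log\sum_{f\in\mathcal F}e^{b(r-p)(f)}.$$
Comparison with $r=p$ gives $\|Tp-p\|\le(H(Tp)-H(p))/a+3d/b$. The entropy terms telescope, so
$$\|T^Jp-p\|\le3d/a+3dJ/b=\eta/4.\tag{6}$$

The minimizer is unique and positive. It satisfies $r(x)\propto\exp(-a\sum_fq(f)f(x))$, where $q(f)\propto e^{b(r-p)(f)}$. Let $(r',q')$ correspond to $p'$, and put $g(f)=(p'-p)(f)$. Write $\mathsf D(r,r')=\sum(r-r')\log(r/r')$ for the symmetrized Kullback–Leibler divergence. Substituting the formulas for $\log r$ and $\log q$, the cross terms cancel and
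$$\mathsf D(r,r')/a+\mathsf D(q,q')/b=q(g)-q'(g).\tag{7}$$

We use (7) twice. First, its right side is at most $\|q-q'\|_1^2/b+b\|p-p'\|^2/4$. Pinsker's inequality gives $\mathsf D(q,q')\ge\|q-q'\|_1^2$, and likewise for $r$, so
$$\|Tp-Tp'\|\le\tfrac12\|r-r'\|_1\le2\sqrt{JK}\,\|p-p'\|\le K\|p-p'\|.\tag{8}$$
Second, the variational formula for relative entropy gives $-bq'(g)\le\mathrm{KL}(q'\|q)+\log q(e^{-bg})$. Hence $\mathrm{KL}(r\|r')/a\le q(g)+b^{-1}\log q(e^{-bg})$. Let $p'=\hat p_m$ be the empirical distribution of $m$ samples from $p$. Then $\mathbb Eq(g)=0$, and Jensen's inequality with Hoeffding's lemma yields
$$\mathbb E\,\mathrm{KL}(Tp\,\|\,T\hat p_m)\le\frac{ab}{8m}=\frac{8JK}m.\tag{9}$$

*The image of $T^J$ has a small net.* Put $s=\lceil K^{18/J}\rceil$. Let $P$ be a random distribution taking finitely many values. Given $P$, draw independent samples $X_0,\dots,X_J$, where $X_j$ consists of $s^j$ points from $T^jP$. Predicting $X_{j+1}$ by applying $T$ to the empirical distribution of $X_j$, we obtain from (9) the mutual information bound
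$$I(P;X_{j+1})\le I(P;X_j)+I(P;X_{j+1}\mid X_j)\le I(P;X_j)+8JKs.$$
Since $I(P;X_0)\le3d$, it follows that $I(P;X_J)\le3d+8J^2Ks$.

Let $\varrho=2\sqrt{3d/s^J}$. By Hoeffding's inequality, the empirical distribution of $X_J$ is within $\varrho/2$ of $T^JP$ with probability at least $1/2$. If $T^JP$ is uniform on a finite set with pairwise distances above $\varrho$, it can thus be identified with probability at least $1/2$. By Fano's inequality, such a set has size at most $e^B$, where $B=17J^2Ks$. A maximal such set $\mathcal N$ is a $\varrho$-net of the image of $T^J$.

*Rounding.* For $y\in\mathcal N$, draw independent exponential variables $E_y$ of rate $\Lambda=16B/\eta$. Assign each $p$ to the $y$ maximizing $E_y-\|T^Jp-y\|$, breaking ties in a fixed order. As $K\ge2176$ and $4\le J\le\sqrt K$,
$$4\varrho\Lambda\le2176J^2K^{3/2}s^{1-J/2}\le K^{7/2}s^{-J/4}\le1/K.$$

Fix $x\in\mathcal N$ and $L=\lceil2B/\log K\rceil$. We claim that more than $L$ of the scores $E_y-\|x-y\|$ lie within $4\varrho$ of their maximum with probability at most $(4\varrho\Lambda)^L\le e^{-2B}$. To see this, condition on which $L$ scores are largest and on the values of the others. By memorylessness, each of these $L$ scores independently exceeds the $(L+1)$-st by at most $4\varrho$ with probability at most $4\varrho\Lambda$.

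Also, $\Pr[\max_yE_y>\eta/8]\le e^{-B}$. We can therefore fix the shifts so that all are at most $\eta/8$, and so that every $x\in\mathcal N$ has at most $L$ scores within $4\varrho$ of the maximum. The resulting partition has two properties.

- Every part has diameter at most $\eta$. Indeed, by (6), each $p$ is within $\eta/4+\varrho+\eta/8\le\eta/2$ of its assigned point.
- The ball of radius $\varrho K^{-J}$ around any $p$ meets at most $L$ parts. Indeed, take $x\in\mathcal N$ within $\varrho$ of $T^Jp$. By (8), the scores of every point of the ball are within $2\varrho$ of those of $x$.

For every part that contains an encoded pair, fix one such pair and a subgroup attaining its MSD. The auditor reports the subgroup of the part containing the empirical pair.

With $N=s^JK^{2J}$, the empirical pair is within $\varrho K^{-J}$ of $p$ with probability at least $1/2$. In that event, the report is one of $L$ subgroups determined by $p$. The fixed pair of its part is within $2\eta$ of $p$, so all discrepancies of the two pairs differ by at most $8\eta=\varepsilon/2$. The report is therefore $\varepsilon$-optimal. By Cauchy–Schwarz, two runs report the same such subgroup with probability at least $1/(4L)$. ∎

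## 5 Conclusion

Linearly many samples suffice to find a subgroup of nearly maximal discrepancy. In the worst case, finding an overlapping one again with constant probability takes quadratically many samples and a shared seed. An audit protocol that needs reproducible findings should therefore publish its seed and plan for the larger sample.

The constant in Theorem 3.1 is very small, so that theorem makes no numerical prediction about the census data in [1]. The auditors of Section 4 are not computationally efficient. We leave open whether the logarithm in Theorem 4.3 can be removed, and whether the ceiling can be reached with only $O(d^2/\varepsilon^2)$ samples.
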